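# INERTIA AND THE NUMBER OF RANDOMIZATIONS IN CONSTRAINED DISCRETE PARAMETER STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fix a finite horizon $k$, and let the state $X_i$, the observation $Y_i$, and the action $u_i$ at the stages $i=0,\dots,k-1$ satisfy

$$X_{i+1}=X_i+f_i(X_i,u_i,\xi_i),\qquad Y_i=y_i(X_i),\qquad u_i=\gamma_i(Y_i,v_i)\in U_i. \tag{1.1}$$

The initial state $X_0$, the disturbances $\xi_i$, and the randomizers $v_i$ are mutually independent, and each $v_i$ is uniform on $[0,1]$. Write $\pi_i(\cdot\mid y)$ for the law of $\gamma_i(y,v_i)$, and call $\pi=(\pi_0,\dots,\pi_{k-1})$ a *control*. Given finitely many *outputs* $Z_\tau$ of the system, put

$$\varphi_r(\pi)=E_\pi C_r,\qquad C_r=\sum_\tau c_{r\tau}(Z_\tau),\qquad r=0,\dots,m. \tag{1.2}$$

The cost $\varphi_0$ is to be minimized under $m$ scalar constraints, each of the form

$$\varphi_r(\pi)=0\qquad\text{or}\qquad\varphi_r(\pi)\le0. \tag{1.3}$$

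Kushner [14] notes that randomization can lower the cost in such a problem. He gives each stage its own $v_i$ and obtains multiplier rules for controls which need not see the state or remember the past. We ask which of these $k$ randomizers are really needed, and how many values each must take. Define the *profile* $d(\pi)$ by

$$d_i(\pi)=\sum_y\big(\#\operatorname{supp}\pi_i(\cdot\mid y)-1\big), \tag{1.4}$$

and call $|d|=\sum_id_i$ the *number of randomizations*. If $d_i$ is finite, then $v_i$ can be replaced by a variable with at most $d_i+1$ values.

Two extreme cases are understood. If the state is observed, then $m$ randomizations suffice in all. This is due to Ross [20] and to Feinberg and Shwartz [6] for discrete models, and to López-Caro, Jonsson, and Calvo-Fullana [16] for nonstationary Borel models. If nothing is remembered, one can apply Carathéodory's theorem to one stage at a time, as in Hoeffding [11] and Owhadi *et al.* [19], and get $m$ randomizations per stage. Khan and Subramanian [12] compare independent and shared randomization in constrained teams, but do not give a count. We know of no exact result between the two extremes, where the problem is in general not convex.

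The answer is spectral. Join two stages by an edge of a graph $G$ if the rule used at the earlier one can affect the comparison of actions at the later one (Definition 3.1). There is no edge if the later stage sees the whole state, if it recalls the earlier observation and action, or if no output depends on both stages. Consider the symmetric matrices with blocks of size $d_i\times d_j$ which vanish off the edges of $G$. Let $\iota(G,d)$ be the least number of nonpositive eigenvalues that such a matrix can have. The governing inequality is

$$\iota(G,d)\le m. \tag{1.5}$$

With only measurability and integrability assumed, every feasible control can be replaced, at no greater cost, by one whose profile satisfies (1.5). Conversely, take any information pattern described by recall and separation, in the sense of Section 4; every graph arises from such a pattern. Then for each $d$ satisfying (1.5), there is a problem with that pattern in which every optimal control has profile at least $d$. In particular, the least number of constraints which can compel all the stages to randomize is exactly the weighted Cvetković inertia bound of $G$.

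Here are some consequences for the worst case number of randomizations.

- If the past is recalled with a delay of $D\le k$ stages, the number is $Dm$.
- If $G$ has no cycle of length three or four, it is at most $4m$, however large the horizon or the chromatic number.
- Excluding triangles alone gives no bound linear in $m$.

Section 2 collects the facts about inertia which are used later. Sections 3 and 4 prove the two halves of the main result. Section 5 estimates the total number of randomizations, and Section 6 compares (1.5) with the bounds given by linear programming.

## 2. Mathematical background

Let $G$ be a graph on the stages and $d$ a vector of nonnegative integers. A prime denotes transpose, and $\mathbf 1$ is a vector of ones.

DEFINITION 2.1. *A real symmetric matrix $H$ of order $|d|$, with blocks $H_{ij}$ of size $d_i\times d_j$, fits $(G,d)$ if $H_{ij}=0$ whenever $ij$ is not an edge. In particular, $H_{ii}=0$. Let $\iota(G,d)$ be the least number of nonpositive eigenvalues of a matrix which fits $(G,d)$, and let*

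$$R(G,m)=\max\{|d|:\iota(G,d)\le m\}. \tag{2.1}$$

The number $\iota(G,\mathbf 1)$ is the weighted inertia bound [1], [15]. It is usually defined through nonnegative eigenvalues, which amounts to replacing $H$ by $-H$.

2.1. *Elementary properties.* We have $\iota(G,d)\le m$ if and only if some $H$ which fits $(G,d)$ is positive definite on the null space of an $m\times|d|$ matrix. Passing to principal submatrices shows that $\iota$ is nondecreasing in $d$. Taking direct sums shows that it is subadditive in $d$. An independent set of $G$ gives a zero principal submatrix, so

$$\alpha(G,d)\equiv\max_{I\text{ independent}}\ \sum_{i\in I}d_i\ \le\ \iota(G,d). \tag{2.2}$$

2.2. *Two cited results.* These are needed only in Section 5. The first follows from the substitution and perfect graph theorems of Lovász [17]. The second follows from [10] and [23]; see [15], Lemmas 2.1 and 2.2.

THEOREM 2.1. *Let $G$ be perfect, and replace each vertex $i$ by $d_i$ mutually nonadjacent copies. The resulting graph can be partitioned into $\alpha(G,d)$ cliques.*

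THEOREM 2.2. *Let $E\lambda=0$, $E\lambda^2=1$, and $E\lambda^4\le M$. Then $P\{\lambda<0\}\ge(2\sqrt3-3)/M$. If also $E\lambda^3=0$, then $P\{\lambda<0\}\ge1/(2M)$.*

## 3. The inertia condition when the stages randomize independently

3.1. *Assumptions and notation.*

ASSUMPTION 3.1. *All variables take values in Euclidean spaces, the $U_i$ are nonempty Borel sets, and all the functions in (1.1) and (1.2) are Borel. The law of $X_0$ is given.*

ASSUMPTION 3.2. *Each output is a Borel function of $X_k$ or of a single triple $(X_l,u_l,\xi_l)$. The pairs $(Y_l,u_l)$ are included among the outputs, possibly with zero costs.*

Let $P_\pi$ be the law of the states, actions, and disturbances. A control is *admissible* if all the $c_{r\tau}(Z_\tau)$ are integrable, and *feasible* if (1.3) holds as well. A constraint is *active* if $\varphi_r(\pi)=0$.

3.2. *The interference graph.* Suppose that $P_\pi\{Y_j=y\}>0$. Let $P_\pi^{j,y,a}$ be the conditional law, given $Y_j=y$, when the action $a$ is used at stage $j$ and $\pi$ is followed at the other stages.

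DEFINITION 3.1. *For $i<j$, stage $j$ is shielded from stage $i$ if, for all $\pi$, $y$, $a$, $b$, and every output $Z$, the signed measure*

$$P_\pi^{j,y,a}\{Z\in\cdot\}-P_\pi^{j,y,b}\{Z\in\cdot\} \tag{3.1}$$

*is unaffected by any change in $\pi_i$ alone which keeps $P_\pi\{Y_j=y\}$ positive. The interference graph joins the pairs which are not shielded.*

This adapts the notion of strategic relevance of Koller and Milch [13]. Say that stage $i$ *acts on* an output if changing $\gamma_i$ alone can change its value, for some choice of the other rules and some values of $X_0$, the disturbances, and the randomizers.

LEMMA 3.1. *Stage $j$ is shielded from stage $i<j$ in each of the following cases:*

(i) *(state observation) $y_j$ is one to one;*

(ii) *(recall) $(Y_i,u_i)=\rho(Y_j)$ identically, for a function $\rho$ not depending on the control;*

(iii) *(separation) there is no output on which both stages act.*

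PROOF. In case (i), the measure (3.1) is zero for an output belonging to a stage before $j$. For the other outputs, it is determined by $y$, $a$, $b$, and $\pi_{j+1},\dots,\pi_{k-1}$.

In case (ii), let $\rho(y)=(y^\circ,a^\circ)$. Let a tilde mark the process in which the action at stage $i$ is always $a^\circ$. Then

$$\{Y_j=y\}=\{\tilde Y_j=y\}\cap\{\gamma_i(y^\circ,v_i)=a^\circ\},$$

and the two processes agree on this event. The modified process involves neither $\gamma_i$ nor $v_i$. Hence $P_\pi^{j,y,a}$ does not depend on $\pi_i$.

In case (iii), we may suppose that $U_j$ has at least two points. Then $j$ acts on $(Y_j,u_j)$, so $i$ does not. If $j$ does not act on $Z$, then (3.1) is zero. If it does, then a change in $\gamma_i$ affects neither $Y_j$ nor $Z$. *Q.E.D.*

3.3. *The reduction theorem.*

THEOREM 3.1. *Let Assumptions 3.1 and 3.2 hold, and let $G$ contain the interference graph. For every feasible control, there is a feasible control $\pi^*$ of no greater cost whose profile is finite and satisfies*

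$$\iota(G,d(\pi^*))\le m^*, \tag{3.2}$$

*where $m^*\le m$ is the number of constraints active at $\pi^*$. In particular, $|d(\pi^*)|\le R(G,m)$.*

We first reduce to finitely many parameters, by a standard extreme point argument (compare [4], [16]).

LEMMA 3.2. *Every admissible control can be replaced by an admissible control with a finite profile and the same values of $\varphi=(\varphi_0,\dots,\varphi_m)$.*

PROOF. It is enough to make $d_j$ finite while changing only $\pi_j$. Let $\pi^v$ use the nonrandom rule $\gamma_j(\cdot,v)$ at stage $j$. By Fubini's theorem, $\pi^v$ is admissible for almost all $v$, and $\varphi(\pi)=\int_0^1\varphi(\pi^v)\,dv$. The mean of a random vector lies in the convex hull of any set which carries its law. So $\varphi(\pi)$ is a convex combination of finitely many $\varphi(\pi^{v^s})$, with each $\pi^{v^s}$ admissible.

Let $\mu$ be the law of $Y_j$, and let $Q_s(y)$ be the conditional mean of $(C_0,\dots,C_m)$ under $\pi^{v^s}$, given $Y_j=y$. If $\beta(y)=(\beta_s(y))$ is a Borel probability vector, the control which takes the action $\gamma_j(y,v^s)$ with probability $\beta_s(y)$ is admissible. Its value is $\sum_s\int\beta_sQ_s\,d\mu$. The $\beta$ for which this equals $\varphi(\pi)$ form a nonempty, convex, weak\* compact set of bounded functions. Take an extreme point $\beta$, and let $B$ be the set where $\beta(y)$ is not a unit vector.

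Suppose that $B$ contains $m+2$ disjoint sets of positive measure. Shrink each so that two fixed components of $\beta$ are bounded away from zero on it. Transfers of mass between these components give $m+2$ independent perturbations, each allowed with either sign. Some nontrivial combination leaves all $m+1$ integrals unchanged, which contradicts extremality. Thus $B$ consists of finitely many points and a null set. On the null set, replace $\beta$ by a unit vector. *Q.E.D.*

The proof of the theorem combines a quadratic penalty, as in McShane [18], with a count of eigenvalues at a constrained minimum, as in [8]. Multiplicative perturbations and second derivatives of entropies were used to bound supports by Gohari and Anantharam [7]. Here a small entropy penalty makes the second order condition strict without disturbing the zero blocks of the Hessian.

PROOF OF THEOREM 3.1. *Step 1. The penalized problem.* By Lemma 3.2, we may start from a feasible $\bar\pi$ with a finite profile. Call $(j,y)$ a *site* if $\bar\pi_j(\cdot\mid y)$ is not a point mass. Let $\Pi$ consist of the controls which agree with $\bar\pi$ off the sites and, at each site, are carried by the support of $\bar\pi_j(\cdot\mid y)$. It is a finite product of simplices.

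For $\pi\in\Pi$, write $p_j^\pi=\pi_j(\{u_j\}\mid Y_j)$. The law $P_\pi$ has the bounded density $\prod_jp_j^\pi/p_j^{\bar\pi}$ with respect to $P_{\bar\pi}$. Hence each $\pi\in\Pi$ is admissible, and the $\varphi_r$ are polynomials on $\Pi$. Put

$$S^\pi=-\sum_j\log p_j^\pi,\qquad \mathscr E(\pi)=E_\pi S^\pi. \tag{3.3}$$

Then $\mathscr E(\pi)$ is the sum, over the sites, of $P_\pi\{Y_j=y\}$ times the entropy of $\pi_j(\cdot\mid y)$. It is therefore continuous and nonnegative on $\Pi$.

Let $e_r=\varphi_r$ for an equality constraint and $e_r=\max(\varphi_r,0)$ for an inequality. Let $\pi^n$ minimize

$$F_n=\varphi_0+n\sum_{r=1}^me_r^2+\frac1n\mathscr E \tag{3.4}$$

over $\Pi$. We may take $\pi^n$ to be a point mass at each site which has probability zero under it, since this does not change $P_{\pi^n}$. Let $J_n$ index the equality constraints and those inequalities for which $\varphi_r(\pi^n)\ge0$. We will show that

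$$\iota(G,d(\pi^n))\le\#J_n. \tag{3.5}$$

*Step 2. The first and second variations.* Fix $n$, and write $\pi=\pi^n$, $J=J_n$, and $E=E_\pi$. Near $\pi$, the function

$$F=\varphi_0+n\sum_{r\in J}\varphi_r^2+\frac1n\mathscr E$$

majorizes $F_n$, with equality at $\pi$. Hence $F$ has a local minimum at $\pi$.

Let $V_j$ be the space of functions $h_j(y,a)$ which vanish unless $(j,y)$ is a site and $\pi_j(\{a\}\mid y)>0$, and which satisfy $\sum_a\pi_j(\{a\}\mid y)h_j(y,a)=0$. Its dimension is $d_j(\pi)$. We also write $h_j$ for the random variable $h_j(Y_j,u_j)$. By the choice of $\pi$, we have $Eh_j^2>0$ for every nonzero $h_j\in V_j$.

For small $t$ of either sign, the control $\pi^t$ with components $(1+th_j)\pi_j$ lies in $\Pi$. Its law has density $\Lambda_t=\prod_j(1+th_j)$ with respect to $P_\pi$, and $\mathscr E(\pi^t)=E[\Lambda_t(S^\pi-\log\Lambda_t)]$. Define

$$L=C_0+2n\sum_{r\in J}\varphi_r(\pi)C_r+\frac1nS^\pi. \tag{3.6}$$

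Then

$$F(\pi^t)-F(\pi)=E[L(\Lambda_t-1)]+n\sum_{r\in J}\big(E[C_r(\Lambda_t-1)]\big)^2-\frac1nE[\Lambda_t\log\Lambda_t]. \tag{3.7}$$

The $h_j$ are bounded martingale differences, and $E\Lambda_t=1$. Thus

$$E[\Lambda_t\log\Lambda_t]=\tfrac12t^2\sum_jEh_j^2+O(t^3).$$

The terms of order $t$ and $t^2$ in (3.7) now give

$$E[Lh_j]=0\qquad\text{for all }h_j\in V_j, \tag{3.8}$$

$$\sum_{i<j}E[Lh_ih_j]+n\sum_{r\in J}\Big(E\Big[C_r\sum_jh_j\Big]\Big)^2\ge\frac1{2n}\sum_jEh_j^2. \tag{3.9}$$

So the quadratic form $q(h)=\sum_{i<j}E[Lh_ih_j]$ on $V_0\times\dots\times V_{k-1}$ is positive definite on the subspace cut out by the $\#J$ linear equations $E[C_r\sum_jh_j]=0$, $r\in J$.

*Step 3. The zero blocks.* The diagonal blocks of $q$ vanish by its definition. Let $j$ be shielded from $i<j$, and let $Q(y,a)$ be the mean of $L$ under $P_\pi^{j,y,a}$. By (3.8), at each site $(j,y)$ where $\pi$ randomizes, $Q(y,\cdot)$ is constant on the support of $\pi_j(\cdot\mid y)$.

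Hold the function $L$ fixed. Form $\tilde\pi$ by replacing $\pi_i$ alone with $(1+th_i)\pi_i$, for a small $t\ne0$. The laws $P_{\tilde\pi}$ and $P_\pi$ are equivalent. By Assumption 3.2, $L$ is a sum of integrable functions of single outputs; this includes the terms of $S^\pi$. Definition 3.1 therefore shows that the differences $Q(y,a)-Q(y,b)$ are the same under $\tilde\pi$ as under $\pi$. They are still zero on the support of $\pi_j(\cdot\mid y)$, and so

$$0=E_{\tilde\pi}[Lh_j]=E[L(1+th_i)h_j]=tE[Lh_ih_j]. \tag{3.10}$$

Thus the matrix of $q$ fits $(G,d(\pi))$, and (3.5) follows.

*Step 4. The limit.* Pass to a subsequence along which $\pi^n\to\pi^*$ and $J_n$ is a fixed set $J$. Since $\bar\pi$ is feasible,

$$F_n(\pi^n)\le\varphi_0(\bar\pi)+\frac1n\mathscr E(\bar\pi).$$

Also, $\varphi_0$ is bounded on $\Pi$. Hence $\pi^*$ is feasible and $\varphi_0(\pi^*)\le\varphi_0(\bar\pi)$. Each constraint in $J$ is active at $\pi^*$. Supports cannot grow in the limit, so $d(\pi^*)\le d(\pi^n)$ for large $n$. Now (3.2) follows from (3.5) and the monotonicity of $\iota$. *Q.E.D.*

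The same argument gives a necessary condition for local optimality. Call a feasible $\hat\pi$ a *strict local solution* if every feasible $\pi$ whose law differs from $P_{\hat\pi}$, and is sufficiently close to it in total variation, has a larger cost.

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1, every strict local solution itself satisfies (3.2), after a modification on null sets.*

PROOF. Fix $j$. The bounded variables $h(Y_j,u_j)$ with $E_{\hat\pi}[h\mid Y_j]=0$ form a space of dimension at most $m+1$. Otherwise some nonzero $h$ would be orthogonal to $C_0,\dots,C_m$, and $(1+th)\hat\pi_j$ would give the same $\varphi$ with a different law.

Such functions supported on disjoint sets of observations are independent. Hence, apart from a null set, $\hat\pi_j$ randomizes at only finitely many atoms of $Y_j$, and it has finite support at each. So we may take $\bar\pi=\hat\pi$ above, with every site of positive probability.

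Minimize $F_n$ over a small compact neighborhood of $\hat\pi$ in $\Pi$. By strictness and Step 4, the minimizers converge to $\hat\pi$. For large $n$ they are interior and have the profile of $\hat\pi$, so Steps 2 to 4 apply. *Q.E.D.*

3.4. *Extensions.* The constraints in [14] have the form $E\tilde q(X_i,EX_i)$. Suppose that the $c_{r\tau}$ depend in this way on $s$ scalar means of outputs. Freeze the means at their values under the given control, and impose these values as $s$ further equalities. Theorem 3.1 then gives $\iota(G,d(\pi^*))\le m+s$.

Since the $c_{r\tau}$ are merely Borel, constraints on the probability of an event are covered without smoothing. Dependent disturbances, and fixed data fields generated by random vectors, can be included by storing them in $X_0$.

## 4. The converse when the information is described by recall and separation

DEFINITION 4.1. *A pattern consists of a strict partial order $\prec$ on the stages, with $i\prec j$ only if $i<j$, and a family $\mathscr A$ of sets which cover the stages and are closed under taking predecessors. A problem has this pattern if $Y_j$ determines $(Y_i,u_i)$ whenever $i\prec j$, and the stages acting on any one output lie in one member of $\mathscr A$. The graph of the pattern joins the incomparable pairs which lie in a common member of $\mathscr A$.*

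By Lemma 3.1, this graph contains the interference graph of every problem with the pattern. Every graph occurs: take $\prec$ empty and let $\mathscr A$ consist of the vertices and edges.

THEOREM 4.1. *Fix a pattern with graph $G$, and specify which of the $m$ constraints are to be equalities. The following are equivalent:*

(i) $\iota(G,d)\le m$;

(ii) *some problem with this pattern, satisfying Assumptions 3.1 and 3.2, has an optimal control, and all of its optimal controls satisfy $d(\pi)\ge d$.*

*In (ii), the $U_i$ may be taken finite and the disturbances absent.*

PROOF. That (ii) implies (i) follows from Theorem 3.1 and monotonicity.

Assume (i). We may suppose that $N=|d|\ge1$, so that $m\ge1$ by (2.2). Let $H$ fit $(G,d)$ and be positive definite on the null space of an $m\times N$ matrix $A$. For large $K$, the matrix $H+KA'A$ is positive definite. This persists under small changes in $A$, so we may suppose that the first row of $A$ has no zero entry. After a diagonal change of coordinates, that row is $\mathbf 1'$. Thus, for some $\delta>0$,

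$$\zeta'H\zeta\ge\delta|\zeta|^2-K|A\zeta|^2\qquad\text{for all }\zeta. \tag{4.1}$$

Let $U_j$ consist of the origin and the $d_j$ unit vectors of $\mathbb R^{d_j}$. Let the state store the past actions, and put $Y_j=(u_i)_{i\prec j}$. The outputs are the pairs $(Y_j,u_j)$ and the vectors $(u_i)_{i\in B}$, $B\in\mathscr A$. This system has the required pattern.

For a small $\varepsilon>0$, put

$$z_j=\begin{cases}u_j-\varepsilon\mathbf 1&\text{if }Y_j=0,\\0&\text{otherwise,}\end{cases}\qquad z=(z_0,\dots,z_{k-1}),$$

where an empty observation counts as $0$. Take

$$\varphi_0=E[z'Hz-\mathbf 1'Az],\qquad(\varphi_1,\dots,\varphi_m)'=E[Az]. \tag{4.2}$$

These have the form (1.2), because $H$ fits $(G,d)$.

Consider any feasible control. Let $x_j$ be the mean of $\pi_j(\cdot\mid0)$, and write

$$w_j=P\{Y_j=0\},\qquad w_{ij}=P\{Y_i=0,\,Y_j=0\},\qquad\zeta_j=Ez_j=w_j(x_j-\varepsilon\mathbf 1).$$

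The first constraint gives $\sum_jw_j\mathbf 1'x_j\le N\varepsilon$. If any action is nonzero, the first such action occurs at a stage with $Y_j=0$. Hence all the actions are zero with probability at least $1-N\varepsilon$, and

$$1-N\varepsilon\le w_j,\,w_{ij}\le1,\qquad|\zeta|\le2N\varepsilon. \tag{4.3}$$

If $i$ and $j$ are incomparable, then transitivity of $\prec$ shows that $(Y_i,Y_j)$ is independent of $(v_i,v_j)$. Therefore

$$E[z_i'H_{ij}z_j]=\frac{w_{ij}}{w_iw_j}\,\zeta_i'H_{ij}\zeta_j. \tag{4.4}$$

Feasibility gives $A\zeta\le0$, so $-\mathbf 1'A\zeta\ge|A\zeta|$. By (4.1), (4.3), and (4.4), for small $\varepsilon$ and uniformly over the feasible controls,

$$\varphi_0\ge(\delta-O(\varepsilon))|\zeta|^2+|A\zeta|\,(1-K|A\zeta|)\ge\tfrac12\delta|\zeta|^2. \tag{4.5}$$

Any control with all $x_j=\varepsilon\mathbf 1$ has $\zeta=0$. It is feasible and has cost zero. By (4.5), these are exactly the optimal controls. Each of them uses all $d_j+1$ actions at the observation $Y_j=0$, which has positive probability. *Q.E.D.*

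Some information structures are not completely described by a pattern, for example those in which a stage sees an earlier action but not the observation behind it. Theorem 3.1 applies to them, but we do not claim that its bound is attained for every such structure.

## 5. The total number of randomizations

By Theorems 3.1 and 4.1, the worst case number of randomizations for a pattern with graph $G$ is exactly $R(G,m)$. Let $\omega(G)$ be the clique number. Let $\chi_f(G)$ be the fractional chromatic number, the least total weight on independent sets which covers each vertex at least once.

THEOREM 5.1. *For every $G$,*

$$\omega(G)\,m\le R(G,m)\le\chi_f(G)\,m. \tag{5.1}$$

*If $G$ is perfect, then $\iota(G,d)=\alpha(G,d)$ for all $d$, and $R(G,m)=\omega(G)m$.*

PROOF. On a clique, the matrix $I-\mathbf 1\mathbf 1'$ has exactly one nonpositive eigenvalue. Subadditivity gives the lower bound. The upper bound follows by summing (2.2) over a fractional coloring.

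If $G$ is perfect, take the direct sum of the matrices $I-\mathbf 1\mathbf 1'$ over the cliques of Theorem 2.1. This gives equality in (2.2). Also $\chi_f(G)=\omega(G)$ in this case. *Q.E.D.*

EXAMPLE 5.1. Suppose that only the recall order is known, so that $\mathscr A$ consists of the set of all stages. By Dilworth's theorem [2], $G$ is perfect. A profile can be forced exactly when it has at most $m$ randomizations along every chain. Thus $R=Wm$, where $W$ is the size of the largest antichain. Perfect recall gives $m$, and no recall gives $km$. If $i\prec j$ means $j-i\ge D$, with $1\le D\le k$, then $R=Dm$.

EXAMPLE 5.2. Let $k\ge5$, let $\prec$ be empty, and let each output couple two stages at distance $1$ or $4$. Reduction modulo $5$ maps the edges of $G$ to those of a pentagon, so $\chi_f(G)\le5/2$. The stages $0,\dots,4$ form a pentagon, whose adjacency matrix has two nonpositive eigenvalues. Take $\lfloor m/2\rfloor$ copies of this matrix and, for odd $m$, one further edge. This gives

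$$R(G,m)=\lfloor5m/2\rfloor. \tag{5.2}$$

In general, neither side of (5.1) has the right order. The next theorem extends the argument of Kwan and Wigderson [15] from $d=\mathbf 1$ to arbitrary profiles. Their scalar scaling is replaced by a scaling of blocks (compare [3]).

THEOREM 5.2. *If any two distinct vertices of $G$ have at most $c$ common neighbors, then*

$$R(G,m)\le(1+2/\sqrt3)(c+1)\,m. \tag{5.3}$$

*If $G$ also has no triangle, then $R(G,m)\le2(c+1)m$. In particular, $R(G,m)\le4m$ when $G$ has no cycle of length three or four.*

PROOF. Let $\kappa$ be the coefficient of $m$ in the assertion. First let $H$ be a nonsingular matrix of order $N$ which fits $(G,d)$. Consider the matrices which fit $(G,d)$ and have the same determinant and the same number of negative eigenvalues as $H$. They form a closed set, so we may replace $H$ by a member which minimizes $\operatorname{tr}H^2$.

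If $\Sigma$ is symmetric and block diagonal with trace zero, then $e^{t\Sigma}He^{t\Sigma}$ is in this set. Differentiation at $t=0$ gives $\operatorname{tr}(\Sigma H^2)=0$. Hence the diagonal blocks of $H^2$ all equal the same positive multiple of the identity. Multiply $H$ by a positive constant so that $(H^2)_{jj}=I$.

For $i\ne l$, the sum $\sum_jH_{ij}H_{jl}$ has at most $c$ nonzero terms. In the Frobenius norm,

$$\begin{aligned}\operatorname{tr}H^4&=N+\sum_{i\ne l}\Big\|\sum_jH_{ij}H_{jl}\Big\|^2\le N+c\sum_j\sum_{i,l}\|H_{ij}H_{jl}\|^2\\&=N+c\sum_j\operatorname{tr}\big[((H^2)_{jj})^2\big]=(c+1)N.\end{aligned} \tag{5.4}$$

Also $\operatorname{tr}H=0$ and $\operatorname{tr}H^2=N$, while $\operatorname{tr}H^3=0$ if there is no triangle. Apply Theorem 2.2 to an eigenvalue chosen at random. It shows that $H$ has at least $N/\kappa$ negative eigenvalues.

Now let $H$ be any matrix which fits $(G,d)$, with $n_+$ positive, $n_-$ negative, and $n_0$ zero eigenvalues. Unless $H=0$, it has a nonsingular principal submatrix of order $n_++n_-$ with the same $n_+$ and $n_-$. Hence $n_++n_-\le\kappa n_-$, and $|d|\le\kappa(n_-+n_0)$. *Q.E.D.*

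A clique on $c+2$ vertices shows that (5.3) is best possible up to a constant factor.

EXAMPLE 5.3. There is no linear bound for triangle free graphs. We use a low rank construction of the kind given by Haviv [9], and Balla's passage from rank to inertia ([22], Proposition 4.5).

Index the $k=8^s/2$ stages by the vectors in $\{-1,1\}^{3s}$ with an even number of negative entries. Join two vectors if their Hamming distance exceeds $2s$. The three distances in a triple sum to at most $6s$, so there is no triangle. All distances are even. Hence

$$M_{xy}=\prod_{l=1}^s\Big(1-\frac{\operatorname{dist}(x,y)}{2l}\Big) \tag{5.5}$$

equals $1$ on the diagonal and $0$ on distinct nonadjacent pairs. Each row of $M$ is a multilinear polynomial in $y$ of degree at most $s$, so

$$\operatorname{rank}M\le\sum_{l\le s}\binom{3s}{l}\le(27/4)^s.$$

The matrix $I-M$ fits $(G,\mathbf 1)$, and at most $\operatorname{rank}M$ of its eigenvalues differ from $1$. Thus $m=\lfloor(27/4)^s\rfloor$ constraints can compel every stage to randomize, and $R(G,m)\ge\frac12m^{1.08}$.

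## 6. A relation with linear programming

Suppose that all stages outside a set with perfect recall are frozen. The problem that remains is linear in the occupation measures, and its extreme points have at most $m$ randomizations. The most that such arguments suggest is one inequality for each independent set, namely $\alpha(G,d)\le m$. Theorem 5.1 shows that these inequalities are the complete answer when $G$ is perfect.

For other graphs they can be far from it. Sinkovic [21] proved that the Paley graph on $17$ vertices has $\alpha(G,\mathbf 1)=3$ and $\iota(G,\mathbf 1)\ge4$. So under three constraints, at least one of its stages can always be made nonrandom, although no independent set shows this. Tang, Zhang, and Elphick [22] construct graphs on $k$ vertices with $\alpha(G,\mathbf 1)\le2$ and $\iota(G,\mathbf 1)$ at least a constant times $k^{1/9}$. For these, the linear inequalities would allow two constraints to make every stage randomize, whereas the number actually required grows with the horizon.

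Finally, by Erdős [5] there are graphs with no cycle of length three or four and with $k/\alpha(G,\mathbf 1)$ arbitrarily large. For them the linear inequalities allow an arbitrarily large multiple of $m$ randomizations, while Theorem 5.2 gives $4m$.

The additional restrictions all come from the second variation (3.9). Theorem 4.1 shows that, for a given pattern and number of constraints, variations of higher order can impose no further ones.
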